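# Minimum-Cost Embedding for In-Network Computation: Nearly Tight Time–Approximation Tradeoffs under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time can be saved by accepting an approximately optimal embedding of a computation graph in a network. The cost of an embedding consists of communication costs and node-dependent processing costs. Vyavahare, Limaye and Manjunath find a minimum-cost embedding in time $N^{O(k)}$, where $N$ is the input length, when the computation graph is layered with width $k$ or has treewidth $k$.

We first show that, under the Exponential Time Hypothesis (ETH), a deterministic $\alpha$-approximation needs time $N^{\Omega(k/\alpha^2)}$ for layered graphs and $N^{\Omega(k/\alpha)}$ for graphs of treewidth $k$. Next, we give algorithms that attain both bounds up to a factor $O(\log k)$ in $\alpha$, provided that the nonzero distances in the network are within a polynomial factor of one another. For such networks, and under ETH, the best ratio achievable with an exponent independent of $k$ is therefore $\sqrt k$ for layered graphs and $k$ for treewidth $k$, each up to a factor $O(\log k)$.

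## I. Introduction

### A. Background

In in-network computation, a function of distributed data is described by a directed acyclic graph (DAG) of $p$ operations. Each operation must be placed on one of the $n$ nodes of a network. The problem MinCost asks for the placement with the least total cost of processing and communication. It also models operator placement in databases and module placement in distributed systems.

Vyavahare, Limaye and Manjunath [1] proved that MinCost is MAX SNP-hard; see also [4]. They solved it in time $O(rn^{2k})$ when the computation graph has $r$ layers of width $k$, and in time $O(rn^{k+1})$ when it has a tree decomposition of width $k$ with $r$ bags. Earlier dynamic programs of this kind appear in [2], [3]. Even a modest width makes the exponent prohibitive. Our question is how far the exponent can be lowered if a loss in cost is allowed.

MinCost is a form of metric labeling, so it has a polynomial-time $O(\log n)$-approximation [5], [6]. Metric labeling has no constant-factor approximation unless P = NP [7], and the logarithmic ratio is optimal under the Unique Games Conjecture [8], [9]. A nearly logarithmic bound has recently been obtained for the special case of 0-extension [10]. These results do not restrict the width of the computation graph.

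Bounded width can be exploited by approximating the computation graph with random trees [11]. Combined with the embedding of Lee and Sidiropoulos [12], this gives ratio $2^{O(k^3\log k)}$ for layered graphs, with an exponent independent of $k$. We know of no better ratio of this kind. For treewidth we know of no such ratio that depends on $k$ alone, and random trees lose a factor $\Omega(\log p)$ already at treewidth two [13].

Lower bounds on the exponent are known for exact constraint satisfaction on graphs of given treewidth [14], and for constant-gap constraint satisfaction with few variables [15], [16]. They do not say how the exponent for MinCost depends on the approximation ratio.

### B. Organization of the Paper

We determine this dependence up to a factor $O(\log k)$ in the ratio. In the table, $N$ is the input length. The lower bounds assume ETH and concern deterministic algorithms. The upper bounds assume that the ratio $\Delta$ of the largest to the smallest nonzero network distance is $N^{O(1)}$. Our hard instances satisfy this assumption.

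| | Layered, width $k$ | Treewidth $k$ |
|---|---|---|
| Exponent of $N$ necessary for ratio $\alpha$ | $\Omega(k/\alpha^2)$ | $\Omega(k/\alpha)$ |
| Exponent of $N$ sufficient for ratio $O(\alpha\log k)$ | $O(1+k/\alpha^2)$ | $O(1+k/\alpha)$ |
| Best ratio with exponent independent of $k$ | $\Omega(\sqrt k)$, $O(\sqrt k\log k)$ | $\Omega(k)$, $O(k\log k)$ |

Thus no constant-factor approximation improves the exponents in [1] by more than a constant factor. Moreover, the two classes, which one dynamic program handles in the exact setting, have different tradeoffs.

Section II fixes notation. Section III proves the lower bounds, using an auxiliary problem whose hardness is shown in the Appendix. Section IV gives the algorithm for layered graphs, and Section V adapts it to bounded treewidth. Section VI discusses what remains open.

## II. Preliminaries

The network $\mathcal N=(V,E)$ is a connected undirected graph with $n$ nodes and nonnegative link weights. Its shortest-path distance is $d$. The computation graph $\mathcal G=(\Omega,\Gamma)$ is a DAG with $p$ vertices and edge weights $W\ge0$. Performing operation $v$ at node $x$ costs $P(v,x)\ge0$. All numbers are rational, and logarithms are to base two.

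**Definition 1.** An *embedding* is a map $f:\Omega\to V$ that sends the sources and the sink of $\mathcal G$ to prescribed nodes. Its cost is $\mathrm{proc}(f)+\mathrm{comm}(f)$, where
$$\mathrm{proc}(f)=\sum_{v\in\Omega}P(v,f(v)),\qquad \mathrm{comm}(f)=\sum_{uv\in\Gamma}W(uv)\,d(f(u),f(v)).$$
MinCost asks for an embedding of least cost.

A *tree decomposition* is a tree of vertex sets, called bags, such that both ends of every edge lie in some bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. If the tree is a path, it is a *path decomposition*.

As in [1], $\mathcal G$ is *layered with width $k$* if its vertices are divided into layers of at most $k$ vertices and every edge stays in its layer or goes to the next. The sources lie in the first layer and the sink in the last. The unions of consecutive layers form a path decomposition with bags of size at most $2k$. The layering or decomposition is part of the input, in both the algorithms and the lower bounds.

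We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [17].

**ETH.** There is $\eta>0$ such that no deterministic algorithm decides 3-SAT with $m$ clauses in time $O(2^{\eta m})$.

We also use the following theorem.

**Fact 1** ([18, Theorem 2])**.** Let $k\ge2$ and $A>0$, and consider a graph of treewidth at most $2k$ with nonnegative edge lengths. It has a random partition into sets of diameter at most $A$, measured in the whole graph, with the following property. For every $\gamma$ between zero and an absolute positive constant, any given ball of radius $\gamma A$ lies in one set with probability at least $e^{-O(\gamma\log k)}$.

In particular, an edge of length $\ell$ is cut with probability $O(\log k)\,\ell/A$.

## III. Hardness of Approximate Embedding

**Theorem 1.** Assume ETH. There is $c>0$ with the following property for all integers $k\ge1$ and all reals $\alpha,e\ge1$. Suppose that a deterministic algorithm approximates MinCost within a factor $\alpha$ in time $O(N^e)$.

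1. If it does so for all layered graphs of width at most $k$, then $e\ge ck/\alpha^2$.
2. If it does so for all graphs of treewidth at most $k$, then $e\ge ck/\alpha$.

Both statements hold even with one source and unit link weights.

The proof places a hard constraint system at many distance scales. If the system is unsatisfiable, every scale adds a constant to the cost.

A *constraint system* has left and right variables, each with a finite set of values. A constraint lists the permitted pairs of values for one left and one right variable. Two variables share at most one constraint, so the constraints form a bipartite graph. The next lemma is proved in the Appendix.

**Lemma 1.** Fix an integer $\kappa\ge1$. For all sufficiently large $m$, a 3-CNF formula with $m$ clauses can be converted in time $2^{O(m/\kappa)}$ into a constraint system with these properties.

1. There are $m^{O(1)}$ variables, each with at most $2^{4m/\kappa}$ values. Every variable occurs in a constraint, and some constraint permits some pair.
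2. The constraint graph comes with a path decomposition whose bags have size $12\kappa+1$.
3. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $1/20$ of the constraints.

The hidden constants do not depend on $\kappa$.

**The graphs.** Let $\mathcal G_1$ consist of the variables and two further vertices $s,t$. It has an edge from $s$ to every left variable, a left-to-right edge for every constraint, and an edge from every right variable to $t$.

Let $\mathcal N_1$ consist of $s$, $t$ and all pairs (variable, value). It has an edge from $s$ to every left pair, an edge for every combination permitted by a constraint, and an edge from every right pair to $t$. Forgetting the value defines a map $\pi:\mathcal N_1\to\mathcal G_1$ that sends edges to edges.

We now substitute recursively, as in the diamond graphs of [13]. Let $\mathcal G_0$ and $\mathcal N_0$ be the single edge $(s,t)$. Obtain $\mathcal G_i$ from $\mathcal G_{i-1}$ by replacing every edge $(u,v)$ with a copy of $\mathcal G_1$ in which $s=u$ and $t=v$. Obtain $\mathcal N_i$ from $\mathcal N_{i-1}$ in the same way, using $\mathcal N_1$. The map $\pi$ extends copy by copy.

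Fix $j\ge1$. We regard $\mathcal N_j$ as an undirected network with unit link weights. It is connected.

For $i\le j$, the graph $\mathcal G_j$ is $\mathcal G_i$ with each edge replaced by a copy of $\mathcal G_{j-i}$, which we call the *piece* of that edge. The same holds for $\mathcal N_j$. Put $L_i=3^{j-i}$. Every vertex of a piece has a depth in $\{0,\dots,L_i\}$. Each edge raises the depth by one, and $\pi$ preserves depth. Only vertices of $\mathcal N_i$ are mapped by $\pi$ to vertices of $\mathcal G_i$.

**The weights.** A *random path* in $\mathcal G_1$ is the $s$–$t$ path through a uniformly chosen constraint. A random path in $\mathcal G_i$ arises from one in $\mathcal G_{i-1}$ by replacing each edge with an independent random path in its copy of $\mathcal G_1$. A *random edge* is a uniform edge of a random path. Let $W(uv)$ be the probability that a random edge of $\mathcal G_j$ is $uv$. The weights sum to one.

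Call a map $f$ from the vertices of $\mathcal G_j$ to those of $\mathcal N_j$ a *lift* if $\pi(f(v))=v$ for every $v$.

**Lemma 2.** If the formula is satisfiable, some lift has $\mathrm{comm}(f)=1$. Otherwise every lift has $\mathrm{comm}(f)\ge j/180$.

*Proof.* A satisfying assignment maps $\mathcal G_1$ into $\mathcal N_1$ and sends edges to edges. Using it in every copy gives a lift that sends edges to edges. This proves the first claim.

Now let the formula be unsatisfiable, let $f$ be a lift, and fix $1\le i\le j$. Call an edge $(u,v)$ of $\mathcal G_i$ *broken* if $(f(u),f(v))$ is not an edge of $\mathcal N_i$.

Consider the copy of $\mathcal G_1$ on any edge of $\mathcal G_{i-1}$. The lift sends each of its variables to a pair (variable, value) in some copy of $\mathcal N_1$. These values form an assignment, and every constraint that it violates is a broken edge. A random edge of $\mathcal G_1$ is a constraint with probability $1/3$. Hence a random edge of $\mathcal G_i$ is broken with probability at least $1/60$.

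Let $(u,v)$ be broken, write $L=L_i$, and let $u=v_0,\dots,v_L=v$ be any directed path through its piece. We claim that
$$d(f(v_l),f(v_{l+1}))\ge L/2\quad\text{for some }l. \tag{1}$$
For $L=1$ this holds because $f(u)\ne f(v)$. So let $L\ge3$.

For a vertex $a$ of $\mathcal N_i$, define $\psi_a$ to be $L$ at $a$ and zero at the other vertices of $\mathcal N_i$. Extend it to each piece linearly in the depth. It changes by at most one along a link, so $d(x,y)\ge|\psi_a(x)-\psi_a(y)|$.

For $0<l<L$, the node $f(v_l)$ has depth $l$ in the piece of an edge $(a_l,b_l)$ of $\mathcal N_i$, where $\pi(a_l)=u$ and $\pi(b_l)=v$. Put $a_0=f(u)$, $b_L=f(v)$ and $l_0=(L-1)/2$. Since $(u,v)$ is broken, one of the following cases holds.

- If $a_0\ne a_{l_0}$, then $a_l\ne a_{l+1}$ for some $l<l_0$. The function $\psi_{a_l}$ equals $L-l$ at $f(v_l)$ and zero at $f(v_{l+1})$.
- If $b_{l_0}\ne b_L$, then $b_l\ne b_{l+1}$ for some $l\ge l_0$. The function $\psi_{b_{l+1}}$ equals zero at $f(v_l)$ and $l+1$ at $f(v_{l+1})$.

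Either case gives (1).

Let $X$ be the distance between the images of the ends of a random edge of $\mathcal G_j$. That edge can be sampled by taking a random edge of $\mathcal G_i$, a random path in its piece, and one of the $L_i$ edges of the path. Therefore $\Pr[X\ge L_i/2]\ge1/(60L_i)$. The intervals $(L_i/6,L_i/2]$ are disjoint, so
$$\mathrm{comm}(f)=\mathbb E X\ge\sum_{i=1}^j\int_{L_i/6}^{L_i/2}\Pr[X\ge\theta]\,d\theta\ge\frac j{180}.\qquad\blacksquare$$

*Proof of Theorem 1.* Put $M=\lceil\alpha\rceil+1$ and $j=180M\le540\alpha$. Take $\mathcal G_j$ and $\mathcal N_j$, and prescribe that $s$ and $t$ go to their unique preimages under $\pi$. Let $P(v,x)=0$ if $\pi(x)=v$, and $P(v,x)=M$ otherwise.

An embedding that is not a lift costs at least $M$. By Lemma 2, the optimum is at most $1$ for a satisfiable formula and at least $M>\alpha$ otherwise. So an $\alpha$-approximation decides the formula.

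*Treewidth.* Start with the bag $\{s,t\}$. When an edge $(u,v)$ is replaced, take the path decomposition of Lemma 1 for the new copy, add $u,v$ to all its bags, and attach it to a bag containing $u,v$. The width stays at most $12\kappa+2\le15\kappa$.

*Layered form.* Again start with $\{s,t\}$. When $(u,v)$ is replaced in passing from $\mathcal G_{i-1}$ to $\mathcal G_i$, choose a bag $Y$ of the decomposition of $\mathcal G_{i-1}$ that contains $u,v$. Add $Y$ to all bags of the new copy, and insert these bags directly after $Y$. This gives a path decomposition of $\mathcal G_j$ whose bags all contain $s,t$ and have size at most $2+j(12\kappa+1)\le15\kappa j$.

List every bag twice, with $\{s\}$ at the beginning and $\{t\}$ at the end. For each set in the list, create a layer of fresh copies of its vertices. The copies inherit the processing costs. Join each layer completely to the next, with these weights:

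- An edge between two copies of one vertex has weight $M$.
- For each edge $uv$ of $\mathcal G_j$, one edge from a copy of $u$ to a copy of $v$ has weight $W(uv)$.
- All other edges have weight zero.

An embedding of cost below $M$ places all copies of a vertex at one node. Hence this layered instance has the same gap.

*Running time.* For large $m$, the graph $\mathcal N_1$ has at most $2^{9m/\kappa}$ vertices and edges. Both instances can therefore be built in time $2^{O(jm/\kappa)}$, and the assumed algorithm decides the formula in time $2^{O(ejm/\kappa)}$. The hidden constants are absolute, so ETH gives $e=\Omega(\kappa/j)$.

Take $\kappa=\lfloor k/(15j)\rfloor$ for the first statement and $\kappa=\lfloor k/15\rfloor$ for the second. If this value is zero, the statement follows from $e\ge1$ once $c$ is small enough. ∎

## IV. $\mathcal G$ is Layered with Width $k$

We now show that Theorem 1 is nearly best possible. We ignore edge directions, which do not affect the cost, and use only a path decomposition with bags of size at most $2k$.

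We enforce the prescribed positions by setting $P=\infty$ elsewhere. We merge nodes at distance zero, keeping the least processing cost for each operation. We may then assume that $n\ge2$ and, after rescaling $d$ and $W$, that all nonzero distances lie in $[1,\Delta]$. A *ball* is a set $B(o,R)=\{x\in V:d(o,x)\le R\}$. There are at most $n^2$ distinct balls.

Fix an integer $1\le h\le k$ and put
$$D=n^{1/h},\qquad \nu=\lceil 2k/h\rceil,\qquad \tau=4\nu,\qquad \mathcal S=\{0,1,2,4,\dots,2^{\lceil\log\Delta\rceil}\}.$$

**Algorithm overview:** The position of each operation is narrowed down in $O(h)$ stages. Within the current ball, a position is described by one of $D$ landmarks and a radius. The operations in one bag may use only $\tau$ landmarks, so the dynamic program for a stage has about $D^\tau$ entries per bag instead of $n^{2k}$. A linear program joins the stages.

The landmarks follow Thorup and Zwick [19], and reaching one node along many routes is in the spirit of multi-embeddings [20]. The rounding rule is that of Kleinberg and Tardos [5], applied to whole partial placements.

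**Algorithm description:** There are four ingredients.

*Landmarks.* For a ball $U$ and $x\in U$, let $q(x)$ be the least radius with $|U\cap B(x,q(x))|>|U|/D$. Scan $U$ in nondecreasing order of $q$. Keep $x$ if $U\cap B(x,q(x))$ is disjoint from the corresponding sets of the nodes already kept.

The kept nodes form a set $\Lambda_U$ with $|\Lambda_U|\le D$, and $d(x,\Lambda_U)\le2q(x)$ for all $x\in U$. Hence
$$\bigl|U\cap B\bigl(x,\tfrac14d(x,\Lambda_U)\bigr)\bigr|\le|U|/D\qquad\text{for }x\in U\setminus\Lambda_U. \tag{2}$$

*States.* Each state $a$ has a region $V_a\subseteq V$.

- For each ball $U$ and each $0\le i\le2h+1$ there is a *ball state* $(U,i)$ with region $U$. It is *final* if $|U|=1$. The *root* is $(V,0)$.
- The children of a nonfinal ball state $(U,i)$ with $i\le2h$ are the *landmark states* $(U,i,\lambda,\rho)$, for $\lambda\in\Lambda_U$ and $\rho\in\mathcal S$. Such a state has region $U\cap B(\lambda,\rho)$.
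- The children of that landmark state are all ball states $(U',i+1)$ with $U'$ contained in its region.

*Moves.* A *move* at a nonfinal state $a$ is a partial map $g$ from $\Omega$ to the children of $a$. At a ball state, $g$ may use at most $\tau$ different landmarks on any one bag. At a landmark state, $g$ must be constant on its domain. The move charges an edge $uv$ the amount
$$c_a(g;uv)=\begin{cases}\operatorname{diam}V_a&\text{if exactly one of }u,v\text{ is in }\operatorname{dom}g,\\ \operatorname{diam}(V_{g(u)}\cup V_{g(v)})&\text{if both are, and }g(u)\ne g(v),\\ 0&\text{otherwise.}\end{cases}$$
Its cost $c_a(g)$ is $\sum_{uv}W(uv)\,c_a(g;uv)$, plus $P(v,x)$ for every $v$ that it sends to a final state with region $\{x\}$. Moves of infinite cost are discarded.

*Linear program.* There is a variable $\mu_{a,g}\ge0$ for each move. Let $\phi_{v,a}=1$ when $a$ is the root. Otherwise let $\phi_{v,a}$ be the sum of $\mu_{a',g}$ over all moves with $g(v)=a$. The program is
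$$\text{minimize }\sum_{a,g}c_a(g)\,\mu_{a,g}\quad\text{subject to}\quad\sum_{g:\,v\in\operatorname{dom}g}\mu_{a,g}=\phi_{v,a}\quad(v\in\Omega,\ a\text{ nonfinal}). \tag{LP}$$

> **Algorithm 1.**
> 1. Compute the landmarks and the states.
> 2. Find an optimal solution $\mu$ of (LP) with polynomial support.
> 3. Independently at each state $a$ with a positive variable, draw a sequence of independent moves with probabilities proportional to $\mu_{a,g}$.
> 4. Start every operation $v$ at the root. At each state, let it follow the first move whose domain contains $v$. Place $v$ at the node of the final state that it reaches.

Lemma 4 below removes the randomness.

### A. Analysis of Algorithm 1

**Theorem 2.** Let $k\ge2$ and $1\le h\le k$ be integers. For layered graphs of width $k$, MinCost can be approximated deterministically within a factor $O(h\log k)$ in time
$$n^{8k/h^2}\,(k\log2\Delta)^{O(k)}\,N^{O(1)}.$$

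We show that (LP) can be solved in this time, that rounding loses nothing, and that its value is within $O(h\log k)$ of the optimum.

**Lemma 3.** If (LP) is feasible, Step 2 takes time $D^\tau(k\log2\Delta)^{O(k)}N^{O(1)}$.

*Proof.* The program has polynomially many constraints and a nonnegative objective. Its dual has variables $\xi_{v,a}$, taken to be zero at final states, and one constraint per move:
$$c_a(g)-\sum_{v\in\operatorname{dom}g}(\xi_{v,a}-\xi_{v,g(v)})\ge0.$$
For fixed $a$, the left side is a sum of vertex and edge terms. It can be minimized by dynamic programming over the decomposition, with a table entry for each permitted restriction of $g$ to a bag.

At a ball state there are at most $D^\tau(\tau|\mathcal S|+1)^{2k}$ such restrictions. At a landmark state we try each child in turn, and there are at most $2^{2k}$. Grouping entries by their restrictions to the intersection of adjacent bags makes the time linear in the table size, up to a polynomial factor.

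This is a separation oracle for the dual. With polynomially many calls to it, the ellipsoid method returns an optimal primal solution of polynomial support [21]. ∎

**Lemma 4.** The expected cost of the embedding produced by Algorithm 1 is at most the value of (LP). Given $\mu$, an embedding of at most this cost can be found deterministically in polynomial time.

*Proof.* By induction from the root, $v$ visits $a$ with probability $\phi_{v,a}$. It follows a move $g$ at $a$ whose domain contains it with probability $\mu_{a,g}$. The constraints ensure that it almost surely reaches a final state. Thus the expected processing cost equals the processing part of the objective.

Fix an edge $uv$. Let $g_a$ be the first move at $a$ whose domain contains $u$ or $v$. If $u$ and $v$ end at different nodes, there is a state $a$ that both visit and that they leave for different children. Regions shrink along every route, so their final distance is at most $c_a(g_a;uv)$.

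The event that both visit $a$ has probability at most $\phi_{u,a}$ and is independent of the sequence at $a$. If $\phi_{u,a}>0$, then $\Pr[g_a=g]\le\mu_{a,g}/\phi_{u,a}$. The expected final distance is therefore at most $\sum_{a,g}\mu_{a,g}\,c_a(g;uv)$. Multiplying by $W(uv)$ and summing proves the first claim.

Only the order in which moves first appear at each state matters. We fix these orders one move at a time, never increasing the conditional expected cost. This expectation can be computed edge by edge. Indeed, all routes from the root to a given state have the same length. The pair of states occupied by $u$ and $v$ is therefore a Markov chain of polynomial size, whose transitions are given explicitly by $\mu$ and the prefixes already fixed. ∎

To bound the value of (LP), we need partitions whose scale varies from vertex to vertex. The following construction is standard; compare [22], [23].

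**Lemma 5.** Consider a connected graph of treewidth at most $2k$, with edge lengths $\ell\ge0$ and path distance $\delta$. Let $\sigma\ge0$ be 1-Lipschitz, that is, $|\sigma(u)-\sigma(v)|\le\delta(u,v)$. There is a random partition into connected parts such that $\delta(u,v)\le\sigma(v)/8$ whenever $u,v$ share a part, and every edge satisfies
$$\Pr[uv\text{ is cut}]\,(\sigma(u)+\sigma(v))=O(\log k)\,\ell(uv).$$

*Proof.* Choose $\theta$ uniformly in $[0,1)$. Give each $v$ with $\sigma(v)>0$ the class $i=\lfloor\log\sigma(v)-\theta\rfloor$, so that $2^i\le\sigma(v)<2^{i+2}$. Split class $i$ by an independent partition of the whole graph from Fact 1, with $A=2^i/8$. Group the vertices with $\sigma=0$ by the relation $\delta=0$. Finally, split every part into connected components, which cuts no further edge. The distance bound follows.

Take an edge with $\sigma(u)\le\sigma(v)$. If $\ell(uv)\ge\sigma(v)/2$, the claim is immediate. Otherwise $\sigma(u)>\sigma(v)/2>0$. The classes differ with probability at most $\log(\sigma(v)/\sigma(u))=O(\ell(uv)/\sigma(v))$. If they agree, the edge is cut with probability $O(\log k)\,\ell(uv)/\sigma(v)$. ∎

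Fix an embedding $f$ and set $\ell(uv)=d(f(u),f(v))$. For $X\subseteq\Omega$, let $w(X)$ be the largest number of vertices of $X$ in one bag. A *cluster* is a triple $(C,o,R)$ such that $\mathcal G[C]$ is connected and $f(C)\subseteq B(o,R/2)$. Its ball is $B(o,R)$.

The next lemma is the main step. A cluster can be split, using few landmarks per bag, so that each part occupies either much less of the network or much less of the width.

**Lemma 6.** Let $(C,o,R)$ be a cluster whose ball $U$ has at least two nodes. There are a function $\bar\sigma:C\to[0,\infty)$ and a random partition of $C$ into clusters $(C',o',R')$ with balls $U'$. Each part is given a region $V'=U\cap B(\lambda,\rho)$ with $\lambda\in\Lambda_U$ and $\rho\in\mathcal S$, and the following hold.

1. $U'\subseteq V'$ and $R'\le R/4$.
2. $R'+\operatorname{diam}V'=O(\bar\sigma(u))$ for every $u\in C'$.
3. $\Pr[uv\text{ is cut}]\,(\bar\sigma(u)+\bar\sigma(v))=O(\log k)\,\ell(uv)$ for every edge of $\mathcal G[C]$.
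4. $|U'|=1$, or $|U'|\le|U|/D$, or $w(C')\le w(C)-\nu$.
5. The parts meeting any one bag use at most $\tau$ landmarks.

*Proof.* Let $\delta$ be the path distance in $\mathcal G[C]$. Then $d(f(u),f(v))\le\delta(u,v)$. Call $X\subseteq C$ *wide* if $w(X)>w(C)-\nu$.

Put $\sigma_1(v)=d(f(v),\Lambda_U)$. Let $\sigma_2(v)\ge0$ be the least radius at which the closed $\delta$-ball about $v$ is wide. It exists because $C$ is wide. Set
$$\sigma=\max(\sigma_1,\sigma_2),\qquad\bar\sigma=\min(\sigma,R).$$
All four functions are 1-Lipschitz for $\delta$.

*Centers and cells.* Scan $C$ in nondecreasing order of $\sigma$. Make $v$ a *center* if its distance from every earlier center exceeds $3\sigma(v)$. Then every $v$ has a center within distance $3\sigma(v)$, and distinct centers satisfy $\delta(z,z')>3\max(\sigma(z),\sigma(z'))$.

Assign each vertex to its nearest center, breaking ties by a fixed order of the centers. The *cell* $Y_z$ of a center $z$ is connected, because it contains the shortest paths from its members to $z$. It also contains every vertex within distance $3\sigma(z)/2$ of $z$.

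*Parts.* Apply Lemma 5 to $\bar\sigma$. This gives property 3. In each part $C'$ choose a representative $v$, and put $o'=f(v)$ and $R'=\bar\sigma(v)/4$. By Lemma 5, $(C',o',R')$ is a cluster. Since $d(o,o')\le R/2$ and $R'\le R/4$, we have $U'\subseteq U$.

Say that $C'$ *uses* the center $z$ with $v\in Y_z$. Let $\lambda$ be a landmark nearest to $f(z)$, chosen as a function of $z$ alone. Since $\delta(v,z)\le3\sigma(v)$,
$$d(f(v),\lambda)\le3\sigma(v)+\sigma(z)\le7\sigma(v).$$
Let $\rho$ be the least element of $\mathcal S$ with $U'\subseteq B(\lambda,\rho)$. This gives property 1.

We have $\rho\le2\max_{x\in U'}d(\lambda,x)\le15\sigma(v)$. Hence
$$\operatorname{diam}V'\le\min(30\sigma(v),2R)\le30\bar\sigma(v).$$
Every $u\in C'$ has $\bar\sigma(u)\ge\frac78\bar\sigma(v)$, so property 2 follows.

For property 4 there are three cases. If $\sigma(v)=0$, then $|U'|=1$. If $\sigma(v)=\sigma_1(v)>0$, then (2) gives $|U'|\le|U|/D$. If $\sigma(v)=\sigma_2(v)>0$, then $C'$ lies within distance $\sigma_2(v)/8$ of $v$, so it is not wide.

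*Counting landmarks.* Let $X_z$ be the closed $\delta$-ball of radius $\sigma(z)$ about a center $z$. It is wide and lies in $Y_z$. On $X_z$ we have $\sigma\le2\sigma(z)$, so a part meeting $X_z$ lies within distance $5\sigma(z)/4$ of $z$. Therefore
$$\text{every part that meets }X_z\text{ is contained in }Y_z. \tag{3}$$

Number the bags along the path. Let $i_z$ be the index of a bag with the most vertices of $X_z$. That bag meets $X_z$. Since $X_z$ is wide, the bag contains at most $\nu-1$ vertices of $C\setminus X_z$.

Fix a bag $i$. For every center $z$ used by a part meeting this bag, choose one such part $C_z$. The set $C_z\cup Y_z$ is connected and meets bags $i$ and $i_z$. It therefore meets all bags between them. The sets $C_z$ are disjoint, and so are the sets $Y_z$, so no vertex lies in more than two of these unions.

Among these centers, consider those with $i_z\ge i$. If there are any, let $z^*$ be one with the least $i_z$. For every other such $z$, the set $C_z\cup Y_z$ meets bag $i_{z^*}$. It avoids $X_{z^*}$, by (3) and the disjointness of the cells. So it contains one of the at most $\nu-1$ vertices of $C\setminus X_{z^*}$ in that bag.

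Hence at most $2(\nu-1)+1$ of the centers have $i_z\ge i$. The same bound holds for $i_z\le i$. Each center determines its landmark, so at most $4\nu=\tau$ landmarks are used. ∎

**Lemma 7.** For every embedding $f$, (LP) has a feasible solution of value at most $\mathrm{proc}(f)+O(h\log k)\,\mathrm{comm}(f)$.

*Proof.* At level zero, take a cluster $(C,o,2\Delta)$ for each component $C$ of $\mathcal G$, with $o$ arbitrary. Apply Lemma 6 recursively until every ball is a single node.

Along a chain of nested clusters, neither $|U|$ nor $w(C)$ increases. The second alternative of property 4 occurs at most $h$ times, since $D^h=n$. The third occurs at most $h$ times, since $h\nu\ge2k$. So every chain ends by level $2h+1$.

Start with $\mu=0$. For each cluster $C$ split at level $i$, add one to the variables of the following moves:

- the move at $(U,i)$ with domain $C$ that sends each part to its landmark state $(U,i,\lambda,\rho)$;
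- for each part $C'$, the move at its landmark state with domain $C'$ and value $(U',i+1)$.

Properties 1 and 5 show that these moves are permitted. Each $v$ follows a single route from the root to a final state with region $\{f(v)\}$. So the solution is feasible, and its processing part is $\mathrm{proc}(f)$.

An edge $uv$ is charged only if its ends become separated. Suppose that this happens when $C$ is split, with $u\in C'$ and $v\in C''$. The move with domain $C$ charges at most $\operatorname{diam}V'+\ell(uv)+\operatorname{diam}V''$.

The next move on the route of $u$ charges $\operatorname{diam}V'$. After that, each cluster on the chain of $u$ accounts for at most two moves, each charging at most twice the radius of that cluster. These radii are at most $R',R'/4,R'/16,\dots$, so the charges sum to $O(R')$. The same holds for $v$. By property 2, the total charge is at most
$$\ell(uv)+O(\bar\sigma(u)+\bar\sigma(v)).$$

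Condition on all earlier levels. By property 3, separation at a given level contributes $O(\log k)\,\ell(uv)$ to the expected charge. There are at most $2h+1$ levels at which it can occur. Thus the expected value of the solution satisfies the bound, and so does some outcome. ∎

*Proof of Theorem 2.* Apply Lemma 7 to an optimal embedding, and then use Lemmas 3 and 4. The time bound follows from $D^\tau=n^{4\nu/h}\le n^{8k/h^2+4}$. ∎

## V. $\mathcal G$ has Treewidth $k$

The linear order of the bags was used only to count landmarks in Lemma 6. For a general tree decomposition, we let every vertex of a bag have its own landmark.

**Theorem 3.** Let $k\ge2$ and $1\le h\le k$ be integers. Given a tree decomposition of $\mathcal G$ of width $k$, MinCost can be approximated deterministically within a factor $O(h\log k)$ in time
$$n^{(k+1)/h}\,(k\log2\Delta)^{O(k)}\,N^{O(1)}.$$

*Proof.* Run Algorithm 1 with $\tau=k+1$. Bags have at most $k+1\le2k$ vertices, so Lemmas 3, 4 and 5 apply unchanged. In Lemma 6 take $\sigma_2=0$. Properties 1–4 follow as before, with the third alternative of property 4 never needed. Property 5 holds because at most $k+1$ parts meet a bag. Lemma 7 then applies as well, and $D^\tau=n^{(k+1)/h}$. ∎

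Suppose that $\Delta=N^{O(1)}$. The inequality $(x/k)^k\le\exp(x)$ gives $(k\log2\Delta)^{O(k)}=k^{O(k)}N^{O(1)}$. Taking $h=\min(k,\lceil\alpha\rceil)$ in Theorems 2 and 3 now gives the second row of the table in Section I. The last row is the following corollary.

**Corollary 1.** Consider instances with $\Delta=N^{O(1)}$.

1. Layered graphs of width $k$ admit ratio $O(\sqrt k\log k)$ in time $k^{O(k)}N^{O(1)}$.
2. Graphs of treewidth $k$ admit ratio $O(k\log k)$ in time $k^{O(k)}N^{O(1)}$.
3. Under ETH, no deterministic algorithm running in time $F(k)N^{O(1)}$, for any function $F$, achieves ratio $o(\sqrt k)$ in the first case or $o(k)$ in the second.

*Proof.* Take $h=\lceil\sqrt k\rceil$ in Theorem 2 and $h=k$ in Theorem 3. For the last statement, apply Theorem 1 with $e$ fixed and $k$ growing. Its instances have unit link weights, so $\Delta\le n$. ∎

## VI. Discussion

### A. Why the two classes differ

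In the hard instances, each of the $\Theta(\alpha)$ scales adds the same amount to the logarithm of the network size. This accounts for one factor of $\alpha$ in the exponent. A tree decomposition handles each new scale on a separate branch and needs no extra width. A layering must carry the enclosing scales along, which accounts for the second factor.

Lemma 6 shows that this is not special to our reduction. In every layered instance, each unfinished stage uses up either a factor $n^{1/h}$ of the network or at least $2k/h$ of the width.

### B. What remains open

Our upper and lower bounds differ by a factor $O(\log k)$ in the ratio. It enters only through Fact 1, whose bound is tight [18], so removing it requires a different argument. We also do not know whether the factor $(\log2\Delta)^{O(k)}$ in the running time can be avoided.

The lower bounds rely on processing costs that vary from node to node. We make no claim for networks of identical processors, or for the delay objective of [1].

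## Appendix: Hardness of the Constraint System

We prove Lemma 1. The system lists all executions of a short interactive oracle proof, in the sense of [24]. It combines an arithmetization in the style of Aaronson and Wigderson [25] with a test for interleaved codes as in Ligero [26]. Interleaved encodings are also used in [15]. Notation in this appendix is local.

**Arithmetization.** Put $b=\lceil3m/\kappa\rceil$. After adding dummy variables, a truth assignment is a tuple $x=(x_1,\dots,x_\kappa)$ with $x_j\in\mathbb F_2^b$. By repeating literals and clauses, arrange the formula as a $q\times q$ array of three-literal clauses, where $q=\lceil\sqrt m\rceil$. Take a field $\mathbb F$ of characteristic two with $m^2\le|\mathbb F|<2m^2$, and distinct elements $\xi_1,\dots,\xi_q$ of it.

For a row $a$ and $r\in\{1,2,3\}$, define a polynomial $A_{a,r}(x;Z)$ of degree less than $q$ in $Z$ by interpolation. Its value at $\xi_c$ is one if $x$ falsifies literal $r$ of clause $(a,c)$, and zero otherwise. For $\gamma\in\mathbb F$ put
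$$F_{x,\gamma}(Z)=\sum_{a=1}^q\gamma^a\prod_{r=1}^3A_{a,r}(x;Z).$$
This has degree less than $3q$. If $x$ satisfies the formula, it vanishes at every $\xi_c$. If $x$ falsifies a clause in column $c$, then $F_{x,\gamma}(\xi_c)$ is a nonzero polynomial in $\gamma$ of degree at most $q$.

**Sketches.** For fixed $z\in\mathbb F$, the value $A_{a,r}(x;z)$ is $\mathbb F_2$-affine in $x$. So it equals a constant plus $\sum_jM_{a,r,j,z}(x_j)$, for $\mathbb F_2$-linear maps $M_{a,r,j,z}:\mathbb F_2^b\to\mathbb F$.

Put $H_z(y)=\sum_{l=1}^b y(l)z^l$. Let $S_z:\mathbb F_2^b\to\mathbb F^{1+3q\kappa}$ be the linear map that lists $H_z(y)$ followed by all the values $M_{a,r,j,z}(y)$. There is then an efficiently computable function $\Phi_{\gamma,z}$ such that
$$F_{x,\gamma}(z)=\Phi_{\gamma,z}(S_zx_1,\dots,S_zx_\kappa)\qquad\text{for all }x. \tag{4}$$

**The code.** Put $K=6\kappa$. Fix a binary $K\times\kappa$ matrix $G$ that maps every nonzero vector to a vector with more than $K/4$ nonzero entries. By Hoeffding's inequality, a random matrix fails with probability at most $2^\kappa e^{-K/8}<1$. So $G$ exists, and exhaustive search finds it in time depending only on $\kappa$.

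The matrix acts on $\kappa$-tuples from any vector space over $\mathbb F_2$. This action commutes with linear maps applied entrywise. The images of distinct tuples differ in more than $K/4$ positions.

**The system.** For $1\le i\le K$ and $\gamma,z\in\mathbb F$ there are the following variables:

- a left variable $Y_i$, with values in $\mathbb F_2^b$;
- a left variable $Q_{\gamma,i}$, whose values are the polynomials of degree less than $3q$ that vanish at all $\xi_c$;
- a right variable $T_{\gamma,z}$, with values in $(\mathbb F^{1+3q\kappa})^\kappa$.

For each pair $(\gamma,z)$ there are $2K$ constraints:
$$(GT_{\gamma,z})_i=S_z(Y_i)\qquad(1\le i\le K), \tag{5}$$
$$Q_{\gamma,i}(z)=\Phi_{\gamma,z}(T_{\gamma,z})\qquad(1\le i\le K). \tag{6}$$

Each variable has $2^b$ or $2^{O(\kappa^2\sqrt m\log m)}$ values. For large $m$, both numbers are at most $2^{4m/\kappa}$. Zero values satisfy (5). Property 1 and the time bound follow. The bags
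$$\{Y_1,\dots,Y_K,\ Q_{\gamma,1},\dots,Q_{\gamma,K},\ T_{\gamma,z}\},$$
in lexicographic order of $(\gamma,z)$, give property 2.

**Satisfiable formulas.** If $x$ satisfies the formula, take $Y=Gx$, $Q_{\gamma,i}=F_{x,\gamma}$ and $T_{\gamma,z}=(S_zx_1,\dots,S_zx_\kappa)$. All constraints hold.

**Unsatisfiable formulas.** Fix any values of the variables. At most one $x$ is such that $Gx$ and $Y$ differ in at most $K/8$ positions. Fix this $x$ if it exists, and put $x=0$ otherwise. Call $(\gamma,z)$ *good* if

- $H_z$ is injective on the span of $Y_1,\dots,Y_K$, and
- $Q_{\gamma,i}(z)\ne F_{x,\gamma}(z)$ for every $i$.

The span has at most $2^K$ vectors, and each nonzero one is sent to zero for at most $b$ values of $z$.

Since $x$ falsifies some clause, for all but at most $q$ values of $\gamma$ the polynomial $F_{x,\gamma}$ is nonzero at some $\xi_c$. It then differs from every $Q_{\gamma,i}$, and agrees with each at fewer than $3q$ points. So the fraction of pairs that are not good is at most
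$$\frac{2^Kb+q+3qK}{|\mathbb F|}=o(1).$$

Take a good pair, and suppose that at most $K/8$ of its constraints (5) fail. Let $J$ be the set of indices for which they hold. Choose an $\mathbb F_2$-linear map $\psi:\mathbb F\to\mathbb F_2^b$ that inverts $H_z$ on the span of the $Y_i$. Let $x'_j$ be the image under $\psi$ of the first coordinate of the $j$th entry of $T_{\gamma,z}$. For $i\in J$, constraint (5) gives
$$(Gx')_i=\psi(H_z(Y_i))=Y_i.$$
Hence $x'=x$.

By (5) again, the tuples $T_{\gamma,z}$ and $(S_zx_1,\dots,S_zx_\kappa)$ have images under $G$ that agree on $J$. Since $|J|\ge7K/8$, the tuples are equal. By (4) and goodness, all $K$ constraints (6) then fail.

Thus every good pair violates at least $K/8$ of its $2K$ constraints. The violated fraction overall is at least $(1-o(1))/16$, which exceeds $1/20$ for large $m$. This proves property 3. ∎
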